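# Closest stable non-negative matrix in ℓ_p operator norms: exact and approximate algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem of finding the closest weakly stable non-negative matrix to a rational non-negative matrix $A$. Nesterov and Protasov solved it in the $\ell_\infty$ and $\ell_1$ operator norms by a finite method with no polynomial bound on its running time. We show that these two problems can be solved exactly in polynomial time. Our main result concerns the $\ell_p$ operator norms with rational $1<p<\infty$, including the spectral norm. For every fixed $\varepsilon>0$ and every $N$ not smaller than the bit size of $A$, we find, in time polynomial in $N$, a weakly stable non-negative matrix whose distance from $A$ is at most $O(N^\varepsilon)$ times the optimum plus $\|A\|_{\max}/N$. For integer $n\times n$ matrices with polynomially bounded entries, this gives an $O(n^\varepsilon)$-approximation with no additive term. A constant factor is impossible for these norms unless P = NP.

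**Keywords:** non-negative matrices, spectral radius, Schur stability, operator norm, convex relaxation, approximation algorithm

**AMS subject classification:** 15B48, 90C26, 68W25, 65F15

## 1 Introduction

A matrix $X$ is *weakly stable* if its spectral radius satisfies $\rho(X)\le1$. For a non-negative $n\times n$ matrix $A$ with $\rho(A)>1$, we consider the stabilizing problem

$$\tau_p(A)=\min\{\|A-X\|_p:\ X\ge0,\ \rho(X)\le1\},\tag{1}$$

where $\|\cdot\|_p$ is the operator norm induced by the $\ell_p$-norm. Its feasible set is non-convex.

For $p=\infty$ and $p=1$, Nesterov and Protasov [14] reduced (1) to minimizing the spectral radius over a product family. Their main result [14, Theorem 8] states that the greedy spectral simplex method finds this minimum in finitely many steps. We strengthen it in two ways, using different algorithms.

- For rational data, "finite" can be replaced by "polynomial". This holds both for polyhedral product families and for (1) with $p\in\{1,\infty\}$ (Theorem 1).
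- A global guarantee is available for every rational $p\in(1,\infty)$. Let $A$ have bit size at most $N$, and let $k\le\sqrt{\ln N}$ be a positive integer. In time $N^{O(k)}$ we find a feasible matrix at distance at most $N^{3/k}(\ln N)^{O(k)}\tau_p(A)+\|A\|_{\max}/N$ from $A$ (Theorem 2).

**Motivation and earlier work.** The spectral simplex method was developed in [13, 16]. Cvetković and Protasov [4] proved linear convergence of the greedy method for strictly positive families, at a rate depending on the data. The recent survey [15, §8.4.2] records polynomial solvability only for the max-norm.

The tools for Theorem 1 are known. Linearization by scaling with a positive vector is standard for positive systems (see [1]), and root separation is used in [2] for maximizing the spectral radius.

The main new result is Theorem 2. For $1<p<\infty$, the balls of the norm are not product families, and we know of no previous guarantee beyond the equivalence of norms. For instance, replacing the spectral norm by the largest Euclidean length of a row loses a factor $\sqrt n$. For the Frobenius norm, the method of [8] finds local minima. A related graph problem, finding a cut with the smallest maximal weight at a vertex, was approximated within $O(\sqrt n)$ in [3].

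Our proof uses local distributions in the sense of Sherali and Adams [17], exponential shifts [12], triangular truncation [10], and the geometric averaging behind Kingman's theorem [9]. Its central step is Proposition 1, which shrinks the range of a relaxation while preserving the Perron inequalities up to a small error.

**Contents.** Section 2 treats the $\ell_\infty$- and $\ell_1$-norms, and Section 3 the other $\ell_p$-norms. In Section 4 we explain why the exact result does not extend to them.

**Notation.** Inequalities between matrices are entrywise, $\mathbf 1$ is the vector of ones, $\|A\|_{\max}=\max|A_{ij}|$, $x_+=\max\{x,0\}$, and $1/p+1/q=1$. Running times are counted in bit operations.

Both $\rho$ and $\|\cdot\|_p$ are monotone on non-negative matrices. Let $X\ge0$. If $Xv\le\lambda v$ for some $v>0$, then $\rho(X)\le\lambda$, and $Xv<\lambda v$ implies $\rho(X)<\lambda$. Also, $\rho(X)<\lambda$ if and only if $(\lambda I-X)^{-1}$ exists and is non-negative.

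## 2 Problems with distances measured in ℓ_∞- and ℓ_1-norms

A *polyhedral product family* $\mathcal F$ consists of all matrices whose $i$th row belongs to a non-empty polytope $\mathcal F_i\subset\mathbb R^n_+$. The polytopes are rational and are given by vertices or by inequalities.

**Lemma 1.** *Let $\lambda>0$ be rational. One can decide in polynomial time whether $\mathcal F$ contains a matrix with $\rho<\lambda$. If it does, one also finds $v>0$ such that every matrix whose rows minimize $\langle x,v\rangle$ over the sets $\mathcal F_i$ has $\rho<\lambda$.*

*Proof.* Consider the system
$$u\ge0,\qquad y_i\in u_i\mathcal F_i,\qquad \sum_i y_i\le\lambda u-\mathbf 1 .$$
It is linear for either description of the polytopes. If $X\in\mathcal F$ has rows $X_i$ and $\rho(X)<\lambda$, then $u=(\lambda I-X^T)^{-1}\mathbf 1$, $y_i=u_iX_i$ is a solution.

Conversely, every solution has $u>0$. The matrix $X$ with rows $y_i/u_i$ belongs to $\mathcal F$ and satisfies $X^Tu<\lambda u$. Take $v=(\lambda I-X)^{-1}\mathbf 1$. Every matrix $X'$ with minimizing rows has $X'v\le Xv<\lambda v$. □

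We also use root separation [11]. Two distinct numbers, each a root of a non-zero rational polynomial of degree at most $n$ and bit size at most $s$, differ by at least $2^{-\mathrm{poly}(n,s)}$.

**Theorem 1.** *For rational data, the following can be computed in polynomial time:*

*(i) a matrix with the smallest spectral radius in a polyhedral product family;*

*(ii) for $p\in\{1,\infty\}$, the value $\tau_p(A)$, as a root of a rational polynomial with an isolating interval, and an optimal matrix $C-\tau_p(A)R$, where $C$ and $R$ are rational.*

*Proof.* (i) By Lemma 1, the minimum is attained at a matrix whose rows are vertices. The characteristic polynomials of all such matrices have polynomial bit size. Apply bisection in $\lambda$ until the interval is shorter than the separation bound. At its upper end, Lemma 1 gives a matrix of vertices, which must be optimal.

(ii) By transposition, it suffices to take $p=\infty$. Replacing $X$ by $\min\{X,A\}$, we may assume $X\le A$. Thus we use the polytopes
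$$\mathcal F_i(\tau)=\{x:\ 0\le x\le A_i,\ \langle\mathbf 1,A_i-x\rangle\le\tau\}.$$
The test of Lemma 1 with $\lambda=1$ fails for $\tau<\tau_\infty(A)$. It succeeds for $\tau>\tau_\infty(A)$, since an optimal matrix can be scaled down slightly.

For an ordering $\pi$ of the columns, let $X_\pi(\tau)$ be obtained by removing mass $\tau$ from each row of $A$, exhausting the entries in the order $\pi$. Rows of smaller mass become zero. If $\pi$ lists the entries of $v$ in decreasing order, then the rows of $X_\pi(\tau)$ minimize $\langle x,v\rangle$ over $\mathcal F_i(\tau)$; this is formula (46) of [14].

The matrix $X_\pi(\tau)$ is continuous, non-increasing and piecewise affine in $\tau$, with at most $n^2$ breakpoints. Put $t_\pi=\inf\{\tau:\rho(X_\pi(\tau))<1\}$. Then $\rho(X_\pi(t_\pi))=1$, so $t_\pi\ge\tau_\infty(A)$. For every $\tau$ that passes the test, Lemma 1 gives an ordering with $t_\pi\le\tau$. Hence $\min_\pi t_\pi=\tau_\infty(A)$.

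On the affine piece to the right of $t_\pi$, the function $\det(I-X_\pi(\tau))$ is a polynomial of degree at most $n$ and of polynomial bit size. It vanishes at $t_\pi$ and is positive for $\tau>t_\pi$. So root separation applies to all the numbers $t_\pi$, and polynomially many bisection steps give an ordering with $t_\pi=\tau_\infty(A)$.

Testing the inequality $\rho<1$ at the breakpoints identifies the piece, and $t_\pi$ is the largest root of the determinant on it. The matrix $X_\pi(t_\pi)$ is optimal. □

## 3 Problem with distances measured in ℓ_p-norm

In this section $p\in(1,\infty)$ is fixed and rational, and $\|\cdot\|=\|\cdot\|_p$. The integer $N$ bounds the bit size of $A$, so $n\le N$ and $\|A\|_{\max}\le2^N$. The integer $k$ satisfies $1\le k\le\sqrt{\ln N}$. Put $L=\lceil\ln^2N\rceil$.

We may assume that $N$ exceeds a suitable absolute constant, and we use the resulting estimates $N^{O(k)}\le2^L$ and $L^{O(k)}\le N$ without comment.

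### 3.1 Two auxiliary results

For a non-negative matrix $W$ we have

$$\|W\|=\max_{a,b}\ \sum_{i,j}W_{ij}\,a_i^{1/q}b_j^{1/p},\tag{2}$$

where $a$ and $b$ range over probability vectors. The function being maximized is concave in $(a,b)$.

For $1<p<\infty$, we cannot simply replace $X$ by $\min\{X,A\}$, since increasing some entries of $A$ may reduce the distance. The first lemma bounds this gain.

**Lemma 2.** *Let $A,X\ge0$ and $v>0$. There is a matrix $D$ such that $0\le D\le A$, $(A-D)v\le Xv$, and $\|D\|\le(1+\log_2n)\|A-X\|$.*

*Proof.* Put $\Delta=A-X$ and $\mathcal D=\{D:0\le D\le A,\ Dv\ge\Delta v\}$. This convex compact set contains $A$. By (2) and the minimax theorem, it suffices to bound $\min_{D\in\mathcal D}\langle u,Dw\rangle$ for fixed $u,w\ge0$ with $\|u\|_q=\|w\|_p=1$.

Linear programming duality in each row gives numbers $\mu_i\ge0$ for which this minimum equals
$$\sum_{i,j}\big(\Delta_{ij}\mu_iv_j-A_{ij}(\mu_iv_j-u_iw_j)_+\big).$$
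Since $\Delta\le A$, it is at most
$$\sum_{i,j}\Delta_{ij}\min\{\mu_iv_j,u_iw_j\}=\int_0^1\langle u,\Delta^sw\rangle\,ds .$$
Here $\Delta^s$ keeps the entries of $\Delta$ with $\mu_iv_j>su_iw_j$ and has zeros elsewhere.

Order the columns by increasing $w_j/v_j$. Each row of $\Delta^s$ then keeps an initial segment of columns. Split these segments into dyadic intervals, using the binary expansions of their lengths.

The intervals of one length form a direct sum of submatrices of $\Delta$, on disjoint rows and disjoint columns. Its norm is at most $\|\Delta\|$. There are at most $1+\log_2n$ lengths, which proves the bound. □

The next statement is a form of the exponential shift lemma of [12].

**Lemma 3.** *Let $\mathcal G$ be a family of real functions on a set $\mathcal A$, with $|\mathcal A|+|\mathcal G|\le e^{L/3}$, and let $h>0$. There are numbers $\alpha_a\in[0,Lh]$ such that, for each $f\in\mathcal G$, at most $L$ of the values $f(a)+\alpha_a$ are within $h$ of their maximum.*

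*Proof.* We may assume $|\mathcal A|>L$. Take independent exponential variables $\alpha_a$ with mean $h$, and fix $f$. Condition on the set of indices of the $L$ largest values and on all the other values. Let $s$ be the largest of the latter.

The top $L$ values are conditionally independent, and each exceeds $s+h$ with probability at least $1/e$. If one of them does, the assertion holds for $f$. So the total probability of failure is at most $|\mathcal G|(1-1/e)^L+|\mathcal A|e^{-L}<1$. □

### 3.2 Local relaxations

We use variables $y_i$, which stand for the logarithms of the entries of a positive vector, and $\xi_{ij}\in\{0,1\}$, which indicate removed entries of the matrix.

A *local distribution of order $\ell$* assigns to every index set $S$ with $|S|\le\ell$ a probability distribution of $(y_i)_{i\in S}$ and $(\xi_{ij})_{i,j\in S}$. These distributions must agree on intersections. The expectation $\mathbb E$ is then defined for every function involving at most $\ell$ indices. A joint distribution of all the variables need not exist.

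Put $\eta=N^{-4}$, $Q=\lceil N^{3/k}\rceil$ and $K=2L^3Q$. For $t=0,\dots,k$, let
$$\ell_t=2(k-t)+3,\qquad R_t=L^4Q^{k-t},\qquad\lambda_t=(1+\eta)^{2t+2}.$$
Note that $N^3\le R_0\le N^4$ and $\lambda_t\le2$. All variables $y_i$ take values in the grid $\Gamma=\mathbb Z\ln(1+\eta)$.

**Definition 1.** Let $0\le B\le A$ and $Y_{ij}=B_{ij}e^{y_j-y_i}$. A local distribution of order $\ell_t$ is a *$(\sigma,\beta)$-relaxation of stage $t$* for $B$ if

(a) $e^{|y_i|}\le2^{(t+1)N^4}$ and $Y_{ij}\le2^{R_t}$ with probability one;

and if, for every $S$ with $|S|\le\ell_t-2$ and every function $g=g(y_S)$ with values in $[0,1]$,

(b) $\sum_j\mathbb E[g\,(1-\xi_{ij})Y_{ij}]\le\lambda_t\,\mathbb Eg+\beta$ for all $i\in S$;

(c) $\big\|\big(B_{ij}\,\mathbb E[g\,\xi_{ij}]\big)_{i,j}\big\|\le\sigma(\mathbb Eg+\beta)$.

Condition (b) expresses stability, and (c) bounds the distance. Both hold after conditioning on a few variables, up to the error $\beta$.

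**Lemma 4.** *If $\sigma\ge(1+\log_2n)\tau_p(A)$, then $A$ has a $(\sigma,0)$-relaxation of stage $0$.*

*Proof.* Let $X$ be optimal in (1). Its entries are at most $(n+1)2^N$. Put $v=(I-X/(1+\eta))^{-1}\mathbf 1$. Then $v\ge\mathbf 1$ and $Xv\le(1+\eta)v$. The determinant of $I-X/(1+\eta)$ is at least $(\eta/2)^n$, so Cramer's rule gives $v_i\le2^{2N^2}$.

Take $D$ from Lemma 2. Let $y_i$ be $\ln v_i$ rounded down to $\Gamma$. Let the $\xi_{ij}$ be independent with means $D_{ij}/A_{ij}$, and let $\xi_{ij}=0$ if $A_{ij}=0$. Since $y$ is deterministic, conditions (a)–(c) follow directly. □

**Lemma 5.** *Let $B$ and $\sigma,\beta>0$ be rational, of bit size polynomial in $N$. In time $N^{O(k)}$ one can either find a $(2\sigma,2^L\beta)$-relaxation of stage $t$ for $B$, or conclude that there is no $(\sigma,\beta)$-relaxation of this stage.*

*Proof.* Each $y_i$ has at most $N^9$ values, so there are $N^{O(k)}$ unknown probabilities. Impose (b) and (c) only when $g$ is the indicator of one value of $y_S$. Every admissible $g$ is a combination of at most $2^L$ such indicators, with coefficients in $[0,1]$. Hence this costs a factor $2^L$ in $\beta$.

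All constraints except (c) are linear, with rational coefficients of polynomial size. Replace each constraint (c), say $\|W\|\le\sigma(\mathbb Eg+\beta)$, by all the inequalities
$$\langle u,Ww\rangle\le\sigma(\mathbb Eg+\beta),\qquad u,w\in\tfrac1{10n}\mathbb Z_+^n,\quad\|u\|_q,\|w\|_p\le1 .$$
We obtain a rational polytope containing all $(\sigma,\beta)$-relaxations.

For a given $W\ge0$, concave maximization in (2), followed by rounding down, finds such a pair with $\langle u,Ww\rangle\ge\|W\|/2$ in polynomial time. Thus, at any rational point, we either find a violated inequality or verify all the constraints with $2\sigma$ in place of $\sigma$. In the latter case we stop.

The ellipsoid method for rational polytopes with a separation oracle [7, Theorem 6.4.1] runs in time polynomial in the dimension and in the bit size of one inequality. It either reaches a point at which we stop or shows that the polytope is empty. □

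### 3.3 The algorithm

Put $\beta_t=4^{-L(k+1-t)}$ and $T=2L^4$.

**Algorithm 1.** Try $\sigma=2^sN^{-6}\|A\|_{\max}$ for $s=0,1,\dots$, until a trial succeeds. In each trial, start with $A_0=A$ and do the following for $t=0,\dots,k$.

1. Apply Lemma 5 to $A_t$ at stage $t$, with parameters $\sigma_t=(22L^{11})^t\sigma$ and $\beta_t$. If no relaxation is found, abandon the trial.
2. If $t<k$, obtain $A_{t+1}$ from $A_t$ by setting to zero all entries with $\mathbb E\xi_{ij}>1/K$.
3. If $t=k$, put $\bar X_{ij}=(A_k)_{ij}(1-T\,\mathbb E\xi_{ij})_+$ and return $X=\bar X/(1+N^{-3})$.

**Theorem 2.** *Fix a rational $p\in(1,\infty)$. Let $A\ge0$ be a rational matrix of bit size at most $N$ with $\rho(A)>1$, and let $k$ be an integer with $1\le k\le\sqrt{\ln N}$. In deterministic time $N^{O(k)}$, Algorithm 1 returns a matrix $X$ with $0\le X\le A$, $\rho(X)\le1$, and*
$$\|A-X\|_p\le N^{3/k}(\ln N)^{O(k)}\,\tau_p(A)+\|A\|_{\max}/N .$$

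The proof rests on the following statement, proved in Section 3.4. It says that Step 2 allows us to divide the range $R_t$ by $Q$, at a cost in $\sigma$ that does not depend on $Q$.

**Proposition 1.** *Let $t<k$, $\sigma\ge N^{-6}\|A\|_{\max}$ and $e^{-L^2}\le\beta\le1$. Consider a $(\sigma,\beta)$-relaxation of stage $t$ for $B$. Let $B'$ be obtained from $B$ by setting to zero all entries with $\mathbb E\xi_{ij}>1/K$. Then $B'$ has an $(11L^{11}\sigma,2^L\beta)$-relaxation of stage $t+1$.*

*Proof of Theorem 2.* By Lemmas 4 and 5 and Proposition 1, every trial with $\sigma\ge(1+\log_2n)\tau_p(A)$ succeeds. Since $\tau_p(A)\le N\|A\|_{\max}$, there are $O(\ln N)$ trials. The last one has

$$\sigma\le\max\{N^{-6}\|A\|_{\max},\ 2(1+\log_2n)\tau_p(A)\}.\tag{3}$$

Consider the relaxation computed at stage $k$. Its error is $2^{-L}\le\eta$. Put $m_i=\mathbb Ey_i$ and $Z_{ij}=(1-\xi_{ij})Y_{ij}+\eta/n$. Since $T\ge R_k+\ln(n/\eta)$, we have $\ln Y_{ij}\le\ln Z_{ij}+T\xi_{ij}$ for every positive entry of $A_k$. Jensen's inequality gives
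$$\bar X_{ij}e^{m_j-m_i}\le\exp\big(\mathbb E\ln Y_{ij}-T\,\mathbb E\xi_{ij}\big)\le\mathbb EZ_{ij}.$$
Sum over $j$ and use (b) with $g=1$. We get $\rho(\bar X)\le\lambda_k+2\eta\le1+N^{-3}$, so $\rho(X)\le1$.

Condition (c) with $g=1$ and the monotonicity of the norm give
$$\|A_t-A_{t+1}\|\le4K\sigma_t,\qquad\|A_k-\bar X\|\le4T\sigma_k .$$
Also, $\|\bar X-X\|\le N^{-2}\|A\|_{\max}$. Hence
$$\|A-X\|\le\Phi\sigma+N^{-2}\|A\|_{\max},\qquad\Phi=4(kK+T)(22L^{11})^k .$$
Here $\Phi=N^{3/k}(\ln N)^{O(k)}$, and $\Phi\le N^4$ for large $N$. It remains to apply (3). □

**Corollary 1.** *Fix a rational $p\in(1,\infty)$ and $c,\varepsilon>0$. For non-negative integer matrices with entries at most $n^c$, problem (1) can be approximated within a factor $O(n^\varepsilon)$ in polynomial time. It can be approximated within $\exp O(\sqrt{\ln n\,\ln\ln n})$ in time $n^{O(\sqrt{\ln n})}$.*

*Proof.* Regard $A$ as the adjacency matrix of a multigraph. Since $\rho(A)>1$, some vertex lies on two cycles of lengths at most $n$ with different first edges. Concatenating them shows that $\rho(A)\ge2^{1/n}$.

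If $\|A-X\|=\tau<1$ and $X\ge0$, then $X\ge(1-\tau)A$. Hence $\tau_p(A)\ge1-2^{-1/n}\ge1/(2n)$. So the additive term in Theorem 2 is at most $\tau_p(A)$ for a suitable $N=n^{O(1)}$. Take $k$ to be a large constant, or of order $\sqrt{\ln N/\ln\ln N}$. □

### 3.4 Proof of Proposition 1

We combine independent reweighted copies of the given relaxation. Each new variable $e^{y'_i}$ will be, up to scaling and rounding, a minimum of sums over these copies. Both operations respect Perron inequalities. The construction ensures that only polylogarithmically many copies matter for each index. It is an existence proof, and the algorithm does not carry it out.

**Step 1. Centering.** Put
$$\delta=\frac{R_t}{L^3Q}\ge L,\qquad H=10L^2\delta,\qquad m_i=\mathbb Ey_i,\qquad x_i=y_i-m_i .$$
Thus $R_{t+1}=L^3\delta$. If $B'_{ij}>0$, write $\ln Y_{ij}=\gamma_{ij}+x_j-x_i$, where $\gamma_{ij}=\mathbb E\ln Y_{ij}$. Since $(\ln Y_{ij})_+\le(1-\xi_{ij})Y_{ij}+R_t\xi_{ij}$, condition (b) gives

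$$\gamma_{ij}\le\mathbb E(\ln Y_{ij})_+\le3+R_t/K\le\delta .\tag{4}$$

A *point* is a pair $a=(i,c)$ with $c\in\delta\mathbb Z$ and $-\delta\le c\le H+4\delta$. We write $x_a=x_i+c$. Each index has at most $11L^2$ points.

For an index $z$ and points $a,b$, define the random interval $J_{z,a}=[x_z,\max\{x_z,x_a\}+1)$ and the numbers
$$w_{z,a}=\min\{H,\mathbb E|J_{z,a}|\},\qquad\nu_{z,a}(b)=w_{z,a}\,\frac{\mathbb E|J_{z,a}\cap(-\infty,x_b)|}{\mathbb E|J_{z,a}|},$$
$$\varphi_z(b)=\min\{H,\mathbb E(x_b-x_z)_+\}.$$
We have $w_{z,a}\le\mathbb E|J_{z,a}|=\mathbb E(x_a-x_z)_++1$ and $\ell_t\ge5$. Therefore

$$\nu_{z,a}(b')\le\nu_{z,a}(b)+\mathbb E(x_{b'}-x_b)_+,\tag{5}$$

$$\nu_{z,a}(b)\le\varphi_z(b),\qquad\nu_{z,b}(b)\ge\varphi_z(b)-1 .\tag{6}$$

**Step 2. Critical pairs.** Apply Lemma 3 with $h=8\delta$ to the functions $a\mapsto\nu_{z,a}(b)$, indexed by $(z,b)$. This gives shifts $\alpha_a\in[0,8L\delta]$. Apply it again with $h=9L\delta$ to the functions $z\mapsto-\varphi_z(b)$, and add $9L\delta$ to the shifts. This gives numbers $r_z\in[9L\delta,\,9L\delta+9L^2\delta]$.

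Define the scores
$$s_{z,a}(b)=\nu_{z,a}(b)+\alpha_a-r_z,\qquad s_z(b)=\max_as_{z,a}(b).$$
By (6),

$$-1\le s_z(b)-\big(\varphi_z(b)-r_z\big)\le8L\delta .\tag{7}$$

Call $(z,a)$ *critical for $b$* if
$$s_{z,a}(b)\ge-3\delta,\qquad s_z(b)\le5\delta,\qquad s_{z'}(b)\ge-\delta\ \text{ for all }z'.$$
For such a pair, (7) shows that $r_z-\varphi_z(b)$ is within $9L\delta$ of its maximum over $z$. Also, $\nu_{z,a}(b)+\alpha_a$ is within $8\delta$ of its maximum over $a$. By the choice of the shifts, each point has at most $L^2$ critical pairs.

**Step 3. The copies.** For each pair $(z,a)$, take a set $\Omega_{z,a}$ of $L^7$ labels. Let $\Omega$ be their disjoint union and $M=|\Omega|$. Then $M\le N^3$, and $Me^{-\delta}\le\eta/n$.

Let $\Omega(i)$ be the union of the sets $\Omega_{z,a}$ over the pairs that are critical for some point $(i,c)$. This set is deterministic, and

$$|\Omega(i)|\le11L^{11}.\tag{8}$$

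To each $\omega\in\Omega_{z,a}$ we attach a copy $(y^\omega,\xi^\omega,\theta^\omega)$. Its distribution on a set $S$ with $|S|\le\ell_t-2$ is defined as follows. Add $z$ and the index of $a$ to $S$, reweight the given distribution by $|J_{z,a}|/\mathbb E|J_{z,a}|$, and draw $\theta^\omega$ uniformly from $J_{z,a}$. These distributions are consistent in $S$.

Different copies are independent, and $\mathbb E'$ denotes the resulting expectation. We write $x_i^\omega=y_i^\omega-m_i$ and $Y^\omega_{ij}=B_{ij}e^{y_j^\omega-y_i^\omega}$.

Let $|S|\le\ell_t-4$, and let $G\in[0,1]$ be a function of the variables $y_S^{\omega'},\theta^{\omega'}$ of all the copies. For every $\omega$, we claim that

$$\sum_j\mathbb E'[G(1-\xi^\omega_{ij})Y^\omega_{ij}]\le\lambda_t\mathbb E'G+N^5\beta\qquad(i\in S),\tag{9}$$

$$\big\|\big(B_{ij}\mathbb E'[G\xi^\omega_{ij}]\big)\big\|\le\sigma(\mathbb E'G+N^5\beta).\tag{10}$$

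Indeed, integrate out the other copies and $\theta^\omega$, and include the reweighting factor. This replaces $G$ by a function $\tilde g$ of at most $\ell_t-2$ of the original variables $y_i$. It satisfies $\mathbb E\tilde g=\mathbb E'G$ and $0\le\tilde g\le|J_{z,a}|\le N^5$. Now apply (b) and (c) to $\tilde g/N^5$.

**Step 4. The new variables.** For an index $i$ and a real number $c$, put $U(i,c)=\{\omega:\theta^\omega<x_i^\omega+c\}$. For $U\subset\Omega$, let
$$\hat s_{z,a}(U)=w_{z,a}\frac{|U\cap\Omega_{z,a}|}{L^7}+\alpha_a-r_z .$$
Then $\mathbb E'\hat s_{z,a}(U(b))=s_{z,a}(b)$ for every point $b$.

Call $i$ *good* if $|\hat s_{z,a}(U(b))-s_{z,a}(b)|\le\delta$ for all $z,a$ and all points $b=(i,c)$, and *bad* otherwise. By Hoeffding's inequality, one such estimate fails with probability at most $2e^{-L^3/50}$. Hence $i$ is bad with probability at most $e^{-L^2}$.

Call $U$ *light, with witness $z$*, if $\hat s_{z,a}(U)\le0$ for all $a$. A subset of a light set is light, with the same witness. For good $i$, (7) shows that $U(i,0)$ is light, with witness $i$. It also shows that $U(i,H)$ is not light, because $\varphi_z(i,H)=H$ for every $z$.

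For good $i$, define
$$V_i=\min_{U\text{ light}}\ \sum_{\omega\notin U}\exp(x_i^\omega-\theta^\omega),$$
and choose a minimizer $U_i$ by a fixed rule. Directly from this definition,

$$U(i,c)\text{ light}\ \Rightarrow\ V_i\le Me^{-c},\qquad\quad V_i\le e^{-c}\ \Rightarrow\ U(i,c)\subset U_i .\tag{11}$$

In particular, $e^{-H}<V_i\le M\le e^\delta$. For bad $i$, put $V_i=1$.

Let $y_i'$ be $m_i+\ln V_i$ rounded down to $\Gamma$. Put $\xi'_{ij}=0$ if $i$ and $j$ are good and $\xi^\omega_{ij}=0$ for all $\omega\in\Omega(i)\cap\Omega(j)$. Otherwise, put $\xi'_{ij}=1$. This defines a local distribution of order $\ell_{t+1}$.

For $B'_{ij}>0$, inequality (4) gives

$$Y'_{ij}:=B'_{ij}e^{y'_j-y'_i}\le(1+\eta)e^{\gamma_{ij}}V_j/V_i\le e^{H+3\delta}\le2^{R_{t+1}}.\tag{12}$$

Also, $e^{|y_i'-m_i|}\le e^{H+1}\le2^{N^4}$. Thus (a) holds at stage $t+1$.

**Step 5. The inequality for one entry.** Suppose that $B'_{ij}>0$ and $\xi'_{ij}=0$, and write $\gamma=\gamma_{ij}$. We prove that

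$$e^\gamma V_j\le\sum_{\omega\notin U_i}(1-\xi^\omega_{ij})\,e^{\gamma+x_j^\omega-\theta^\omega}+\frac\eta nV_i .\tag{13}$$

We may assume $e^\gamma V_j>\frac\eta nV_i$. Choose $c,c'\in\delta\mathbb Z$ such that
$$e^{-c-\delta}<V_i\le e^{-c},\qquad c+2\delta+\gamma\le c'<c+3\delta+\gamma .$$
Then $-\delta\le c<H$. Put $b=(i,c+2\delta)$ and $b'=(j,c')$.

By (11), the set $U(b)$ is not light. Furthermore,

$$\sum_{\omega\notin U(b')}e^{\gamma+x_j^\omega-\theta^\omega}\le Me^{-c-2\delta}\le\frac\eta nV_i,\tag{14}$$

so $U(b')$ is not light either. In particular, $c'>0$. Since $c'<H+4\delta$, both $b$ and $b'$ are points. As $i$ and $j$ are good, we obtain $s_{z'}(b)\ge-\delta$ and $s_{z'}(b')\ge-\delta$ for all $z'$.

Let $z$ be a witness for $U_i$. By (11), $U(i,c)\subset U_i$, so $s_z(i,c)\le\delta$. Then (5) gives $s_z(b)\le3\delta$. We also have $x_{b'}-x_b\le\ln Y_{ij}+\delta$. Hence, by (4) and (5),
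$$s_{z,a}(b')\le s_{z,a}(b)+2\delta\le5\delta\qquad\text{for all }a.$$

Consider any $a$ with $\hat s_{z,a}(U(b'))>0$. Then $s_{z,a}(b')\ge-\delta$, and so $s_{z,a}(b)\ge-3\delta$. Thus $(z,a)$ is critical for both $b$ and $b'$. It follows that $\Omega_{z,a}\subset\Omega(i)\cap\Omega(j)$.

For every such $a$, delete $\Omega_{z,a}\setminus U_i$ from $U(b')$. The remaining set is light, with witness $z$. Every deleted label lies outside $U_i$ and has $\xi^\omega_{ij}=0$. Using the remaining set in the definition of $V_j$, and applying (14), we obtain (13).

**Step 6. Conditions (b) and (c).** Let $g=g(y'_S)\in[0,1]$, where $|S|\le\ell_{t+1}-2$.

Fix $i\in S$. Put $\kappa_\omega=e^{x_i^\omega-\theta^\omega}/V_i$ if $i$ is good and $\omega\notin U_i$, and $\kappa_\omega=0$ otherwise. Then $\sum_\omega\kappa_\omega\le1$. By (12) and (13), for every $j$,
$$(1-\xi'_{ij})Y'_{ij}\le(1+\eta)\Big(\sum_\omega\kappa_\omega(1-\xi^\omega_{ij})Y^\omega_{ij}+\frac\eta n\Big).$$
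Multiply by $g$, take expectations, and sum over $j$. Applying (9) with $G=g\kappa_\omega$, we get
$$\sum_j\mathbb E'[g(1-\xi'_{ij})Y'_{ij}]\le(1+\eta)\big((\lambda_t+\eta)\mathbb E'g+MN^5\beta\big)\le\lambda_{t+1}\mathbb E'g+2^L\beta .$$
This is (b).

Next, let $W^\omega=(B_{ij}\mathbb E'[g\xi^\omega_{ij}])$. Let $P_\omega$ be the coordinate projection onto $\{i:\omega\in\Omega(i)\}$. By the definition of $\xi'$,
$$\big(B'_{ij}\mathbb E'[g\xi'_{ij}]\big)\le\sum_\omega P_\omega W^\omega P_\omega+2e^{-L^2}B .$$
For any vectors $u$ and $v$, Hölder's inequality and (8) give
$$\sum_\omega\|P_\omega u\|_q\|P_\omega v\|_p\le11L^{11}\|u\|_q\|v\|_p .$$
Therefore $\|\sum_\omega P_\omega W^\omega P_\omega\|\le11L^{11}\max_\omega\|W^\omega\|$. Now use (10), together with $\|B\|\le N^7\sigma$ and $e^{-L^2}\le\beta$. We obtain
$$\big\|\big(B'_{ij}\mathbb E'[g\xi'_{ij}]\big)\big\|\le11L^{11}\sigma(\mathbb E'g+2^L\beta),$$
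which is (c). □

## 4 The complexity issue

We show that some unbounded factor in Corollary 1 is necessary. The argument uses the connection between stable matrices and acyclic subgraphs, studied in [5].

We need the hardness of label cover (see [6, §3.3]). For every $\varepsilon>0$, there is a finite alphabet $\Sigma$ with the following property. For bipartite systems of two-variable constraints over $\Sigma$, it is NP-hard to distinguish satisfiable systems from those in which every assignment satisfies at most an $\varepsilon$ fraction of the constraints.

**Proposition 2.** *For fixed $1<p<\infty$, approximating $\tau_p(A)$ within any given constant factor is NP-hard, even for integer matrices with bounded entries.*

*Proof.* Fix an integer $d\ge1$, and take $\varepsilon<d^{-2}$. Build a finite tree with root labelled $\Sigma$. If a label $S$ has more than $d$ elements, split it into $d+1$ non-empty blocks $C$, and create children labelled $S\setminus C$.

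Give each variable a copy of this tree, with edges of weight $2$. Direct the edges away from the root for left variables and towards the root for right variables. Add a vertex $o$ and the following edges of weight $d+2$:

- from $o$ to the left roots, and from the right roots to $o$;
- from a left leaf $S$ to a right leaf $S'$, whenever some constraint between their variables has no satisfying pair in $S\times S'$.

Let $A$ be the weighted adjacency matrix.

Given a satisfying assignment, remove the edge between $S$ and $S\setminus C$ whenever the value of the variable belongs to $C$. At most one entry is removed from each row and each column. A remaining cycle would pass through two adjacent leaves containing the assigned values, which is impossible. Hence $\tau_p(A)\le2$.

Now suppose that every assignment satisfies at most an $\varepsilon$ fraction of the constraints. Let $X\ge0$ and $\rho(X)\le1$. Call an edge *broken* if $X_{ij}\le1$. Every cycle contains a broken edge.

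Suppose that $\|A-X\|_p<(d+1)^{\min\{1/p,1/q\}}$. Then no edge of weight $d+2$ is broken, and no row or column contains $d+1$ broken edges. So each tree has an unbroken path between its root and a leaf.

Choose the value of each variable at random from that leaf. If every constraint had a satisfying pair in its two leaves, the expected satisfied fraction would be at least $d^{-2}>\varepsilon$. Hence two of these leaves are adjacent. This gives an unbroken cycle, a contradiction.

Thus $\tau_p(A)\ge(d+1)^{\min\{1/p,1/q\}}$, and $d$ is arbitrary. □

## 5 Conclusion

Unless P = NP, the $\ell_1$- and $\ell_\infty$-norms are the only $\ell_p$ operator norms in which the closest weakly stable non-negative matrix can be computed exactly in polynomial time. For every other rational $p$, a factor $O(N^\varepsilon)$ is attainable in time polynomial in $N$, with additive error $\|A\|_{\max}/N$.

Algorithm 1 is a complexity result, and its constants are far too large for practical use. We have not removed the additive term for general rational matrices. It also remains open whether a polylogarithmic factor is attainable for problem (1).
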